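# Newton Methods for Squared-Hinge SVMs on Random Data: log log n Iterations and the Sharp Local Order 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods are observed to train squared-hinge support vector machines in very few iterations, although the Hessian is discontinuous. We prove such a bound for $n$ i.i.d. samples in $\mathbb R^p$. The features must have independent sub-Gaussian components up to a linear map and a bounded shift, and effective dimension $d=O(n)$. We also assume anti-concentration at the margin and a curvature condition.

With probability close to one, there is a ball around the solution, of radius independent of $n$ and $p$, from every point of which Newton's method reaches the exact solution within
$$\log_2\gamma+\log_{4/3}\frac{\log n}{\gamma}+O(1)\ \text{ iterations},\qquad \gamma=\log(3+n/d).$$
Refined sub-sampled Newton identifies the support vectors within the same bound. A safeguarded method started at the origin needs $O(\log\log n)$ iterations.

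For a Gaussian mixture with a fixed ridge parameter, the local bound is sharp at both ends. The worst starting point needs $\log_2\log n+O(1)$ iterations when $p\le n^{1-c}$, and $(1+o(1))\log_{4/3}\log n$ iterations when $p/n$ tends to a small positive constant.

## 1 Introduction

This paper studies the linear support vector machine (SVM) with the squared hinge loss,
$$\min_{x\in\mathbb R^p}F(x)=\frac\lambda2\|x\|^2+\frac1{2n}\sum_{i=1}^n(1-a_i^\top x)_+^2. \tag{1}$$
Here $a_i=y_iz_i$, where $z_i$ is a feature vector and $y_i\in\{-1,1\}$ is its label. The Newton step for (1) is
$$N(x)=x-H_{S(x)}^{-1}\nabla F(x),\qquad S(x)=\{i:a_i^\top x<1\},\qquad H_S=\lambda\,\mathrm{Id}+\frac1n\sum_{i\in S}a_ia_i^\top . \tag{2}$$
Solvers based on (2) are standard, and in experiments they stop after a handful of iterations even on large data sets [7, 8, 9].

Sub-sampled and sketched Newton methods lower the cost of a step by building the Hessian from part of the data [2, 3, 4, 5]. Ye, Luo and Zhang [1] refine such a step with Hessian-vector products, which gives superlinear convergence with a fixed sample size. They also ask whether a Lipschitz Hessian is necessary, and their motivating example is the SVM. They obtain linear and superlinear rates when the Hessian is continuous near the minimizer $x^*$. For a quadratic rate they use Lipschitz continuity.

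For problem (1), the Hessian is continuous only as long as no sample crosses the margin. On the cell around $x^*$ where none does, $F$ is quadratic and one Newton step solves the problem. All the work lies in reaching that cell, which shrinks as $n$ grows. This leaves three questions.

1. Is convergence superlinear on a neighborhood that does not shrink with $n$ and $p$?
2. How many iterations does it take to find the exact set of support vectors?
3. Is the order of convergence still two?

We answer them for random data, under the assumptions of Section 2.2. Our contributions are as follows.

1. Theorem 1 proves convergence of order at least $4/3$ on a ball of constant radius, and exact termination after $O(\log\log n)$ steps. Convergence is quadratic, up to logarithmic factors, while the error exceeds $d/n$. The theorem holds for all starting points in the ball at once, and it uses the same data in every iteration.
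2. Corollary 2 extends these rates to refined sub-sampled Newton with a fixed sample size. Corollary 3 gives a global method. When $n/p$ is large and the data are robustly non-separable, the constants do not depend on the condition number (Proposition 4).
3. Theorem 5 shows that both exponents are sharp for a Gaussian mixture. In particular, if $p/n$ tends to any sufficiently small positive constant, the order from the worst starting point is exactly $4/3$.

The difficult case is $d\asymp n$. A single sample crossing the margin then changes the Hessian by a constant in operator norm, so perturbation bounds for the Hessian give at best a linear rate. We show instead that a sample cannot keep *itself* on the wrong side of the margin, and that different samples near the margin interact only weakly.

### 1.1 Related Work

Mangasarian [7] and Keerthi and DeCoste [8] proved finite termination of Newton methods with line search for (1). In our data model, global linear convergence and a lower bound on the smallest residual would give $O(\log n)$ iterations.

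Semismooth Newton theory [10], including its recent stochastic and lazy versions [13, 14, 15], gives superlinear convergence on a neighborhood that depends on the instance. Hessian averaging [6] is superlinear with a fixed sample size, but requires a twice continuously differentiable objective.

Size-independent rates are known for discretized operator equations [11, 12]. They combine a bound on the measure of the nearly degenerate set with a smoothing property of the operator. Lemma 7 is the analogue of the first ingredient, and Lemma 8 takes the place of the second.

For smoothed SVM estimators in slowly growing dimension, Wang et al. [16] reach statistical accuracy in a doubly logarithmic number of rounds. Our quadratic phase reflects the same averaging effect. Alternating minimization for mixed regression and phase retrieval also updates a sign pattern, and it has order $3/2$ when every iteration uses fresh samples [17, 18]. Fresh samples cannot be used to compute the minimizer of a fixed data set.

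Our proof borrows the leave-out idea from high-dimensional statistics [19], and union bounds over small index sets from compressed sensing [20]. We do not know of an earlier $o(\log n)$ iteration bound for (1) with $p$ proportional to $n$.

## 2 Notation and Preliminaries

### 2.1 Notation

Let $A$ be the matrix with rows $a_i^\top$, and let $A_I$ consist of the rows indexed by $I$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_M=(x^\top Mx)^{1/2}$, and $\|q\|_n=\|q\|/\sqrt n$. For $0<s\le1$, put $\ell(s)=1+\log(1/s)$. The function $s\ell(s)$ is increasing.

The residuals are $r_i(x)=1-a_i^\top x$. Put $r^*=r(x^*)$ and $S^*=S(x^*)$. The *wrong set* of a point and the *weight* of an index set are
$$W(x)=S(x)\,\triangle\,S^*,\qquad \omega(I)=\|r^*_I\|_n .$$
If $W(x)=\emptyset$, then $N(x)=x^*$.

On a fixed instance, a terminating method has every asymptotic order. In this paper, an order of convergence therefore always refers to bounds whose constants are independent of $n$ and $p$.

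### 2.2 Data model

Fix $K\ge1$, $\lambda\ge0$ and $\Sigma\succeq0$, with $M=\Sigma+\lambda\,\mathrm{Id}$ positive definite. The effective dimension is $d=\max\{1,\operatorname{tr}(M^{-1}\Sigma)\}\le p$. We assume the following.

- **(A1)** $z_i=m_i+\Sigma^{1/2}w_i$, where the triples $(y_i,m_i,w_i)$ are i.i.d. and $\|m_i\|_{M^{-1}}\le K$. The coordinates of $w_i$ are independent, centered, of unit variance, and of sub-Gaussian norm at most $K$. The label $y_i$ and the shift $m_i$ may depend on $w_i$ in any way.
- **(A2)** $\mathbb P(|1-a_i^\top x|\le\delta)\le K\delta$ for every fixed $x$ and every $\delta>0$.
- **(A3)** $d\le Kn$.

The *curvature event* $\mathcal C$ is the event that
$$H_S\succeq M/K\quad\text{for all }x\text{ and all }S\text{ with }|S\triangle S(x)|\le n/K. \tag{3}$$
On $\mathcal C$ the minimizer $x^*$ is unique. Section 4.2 gives sufficient conditions for these hypotheses.

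### 2.3 Probabilistic tools

Besides Chernoff and Gaussian tail bounds, we use three standard facts [21, 22].

**Hanson–Wright inequality.** Let $X$ have independent centered coordinates of unit variance and sub-Gaussian norm at most $K$. For a fixed matrix $G$ and $s>0$, with probability at least $1-2\exp(-s)$,
$$|X^\top GX-\operatorname{tr}G|\le C_K(\|G\|_F\sqrt s+\|G\|s).$$

**VC inequality.** Take $n$ i.i.d. points in $\mathbb R^p$. With probability at least $1-\exp(-s)$, every Boolean combination of three halfspaces has empirical frequency within $C\sqrt{(p+s)/n}$ of its probability.

**Gaussian singular values.** For $k\le p$, with probability at least $1-2\exp(-s^2/2)$, all singular values of a standard Gaussian $k\times p$ matrix lie within $\sqrt k+s$ of $\sqrt p$.

## 3 Inexact Newton without a Continuous Hessian

Following [1], we treat sub-sampled methods as inexact Newton methods. Fix $\Gamma\ge0$. A sequence is *admissible* if, for all $t$,
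$$\|x^{(t+1)}-N(x^{(t)})\|_M\le\Gamma e_t^2,\qquad\text{where } e_t=\|x^{(t)}-x^*\|_M. \tag{4}$$
Exact Newton is the case $\Gamma=0$.

**Theorem 1.** *Assume (A1)–(A3) and let $0<\beta<1$. There are $\rho,C>0$, depending only on $K,\Gamma,\beta$, such that the following holds for $n\ge C$. With probability at least $1-\beta-\mathbb P(\mathcal C^c)$, every admissible sequence with $e_0\le\rho$ has these properties.*

1. *If $d/n\le e_t\le\rho$, then $e_{t+1}\le Ce_t^2\,\ell(e_t)^5$.*
2. *For all $t$, $\;e_t\le e_0^{\,(4/3)^t/4}$.*
3. *With $\gamma=\log(3+n/d)$, we have $S(x^{(t)})=S^*$ whenever*
$$t\ge\log_2\gamma+\log_{4/3}\frac{\log n}{\gamma}+C. \tag{5}$$
*For exact Newton, $x^{(t+1)}=x^*$ for all such $t$.*

If $d\le n^{1-c}$ for a fixed $c>0$, the bound (5) is $\log_2\log n+O(1)$, as one would expect from quadratic convergence. If $d\asymp n$, it is $\log_{4/3}\log n+O(1)$.

The exponent $4/3$ arises as follows, ignoring logarithms. A set of weight $\omega$ contains at most $n\omega^{2/3}$ samples. The interaction matrix of $k$ samples near the margin has norm about $\sqrt{k/n}$ once its diagonal is removed. One step therefore multiplies the weight of the wrong set by at most $\omega^{1/3}$.

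## 4 Refined Sub-sampled Newton for SVMs

### 4.1 Algorithm Description and Analysis

Algorithm 1 is the refinement scheme of [1], with an affine-invariant stopping rule.

> **Algorithm 1: Refined sub-sampled Newton.** At an iterate $x$ with $\nabla F(x)\ne0$:
>
> 1. Build a sub-sampled or sketched matrix $\hat H$ with $\frac12\hat H\preceq H_{S(x)}\preceq\frac32\hat H$.
> 2. Set $v=0$, $b=\nabla F(x)$ and $g=\|b\|_{\hat H^{-1}}$.
> 3. Repeat $v\leftarrow v+\hat H^{-1}b$ and $b\leftarrow\nabla F(x)-H_{S(x)}v$ until $\|b\|_{\hat H^{-1}}\le g^2$.
> 4. Move to $x-v$.

Sampling $O(p\log(p/\delta))$ rows by leverage scores achieves step 1 with probability $1-\delta$ [23]. This sample size does not grow as the error decreases.

**Corollary 2.** *Assume (A1)–(A3), and suppose step 1 succeeds at every iteration. Then the conclusions of Theorem 1 hold for Algorithm 1, with constants depending only on $K$ and $\beta$. One iteration uses at most $\max\{1,\lceil\log_2(1/g)\rceil\}$ Hessian-vector products.*

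A look-ahead step removes the need for a good starting point, and it has no tuning parameter.

> **Algorithm 2: Safeguarded Newton.** Start at $0$. At an iterate $x$:
>
> 1. Let $\bar x$ minimize $F$ on the segment from $x$ to $N(x)$.
> 2. Move to whichever of $\bar x$ and $N(N(x))$ has the smaller value of $F$.

**Corollary 3.** *Under the assumptions of Theorem 1, and with the same probability, Algorithm 2 reaches $x^*$ within $\log_{4/3}\log n+C$ iterations. Each iteration solves two linear systems.*

### 4.2 Application Range

Assumptions (A1) and (A2) hold for features $z_i\sim\mathcal N(0,\Sigma)$ with any rule that labels each sample separately. They also hold for the two-class mixture $z_i\sim\mathcal N(y_i\mu,\Sigma)$ with $\|\mu\|_{\Sigma^{-1}}$ bounded. To check (A2), note that a Gaussian whose mean is at most a constant multiple of its standard deviation has uniformly bounded density outside $[-\frac12,\frac12]$.

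**Proposition 4.**

1. *If $\lambda>0$ and $K\ge1+\|\Sigma\|/\lambda$, then $\mathcal C$ always holds.*
2. *Suppose the samples are i.i.d. and, for some $0<\theta<1$ and all $x,v$,*
$$\mathbb P\big(a_i^\top x\le0,\ |a_i^\top v|\ge\theta\|v\|_\Sigma\big)\ge\theta. \tag{6}$$
*If $n\ge C_\theta p$ and $K\ge4/\theta^3$, then $\mathbb P(\mathcal C)\ge1-\exp(-c_\theta n)$ for every $\lambda\ge0$.*

The first case allows any bounded ratio $p/n$. Condition (6) holds, for example, for Gaussian features whose labels are flipped independently with a fixed probability in $(0,\frac12]$. In that case none of our constants depends on $\lambda$ or on the condition number of $\Sigma$.

### 4.3 Comparison with Previous Work

**Table 1.** Guarantees for problem (1).

| Analysis | Data | Region | Guarantee |
|---|---|---|---|
| Inexact Newton [1] | no sample on the margin at $x^*$ | inside the cell of $x^*$ | superlinear |
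| Semismooth Newton [10] | arbitrary, $\lambda>0$ | depends on the instance | superlinear |
| Finite Newton [7, 8] | arbitrary, $\lambda>0$ | global | finite termination |
| Theorem 1, Corollary 2 | Section 2.2 | constant radius | order at least $4/3$; bound (5) |
| Corollary 3 | Section 2.2 | from the origin | $O(\log\log n)$ iterations |

## 5 Sharpness of the Two Orders

### 5.1 Lower Bounds

**Theorem 5.** *Fix $\lambda>0$, and let the $a_i\sim\mathcal N(\mu,\mathrm{Id}_p)$ be independent, with $\|\mu\|=1$. There is $\alpha_0=\alpha_0(\lambda)>0$ such that exact Newton has the following properties.*

1. *For every $0<\beta<1$ and every sufficiently small fixed $\rho$, there is $C$ such that the following holds for $n\ge C$ and $p\le\alpha_0n$. With probability at least $1-\beta$, every start with $\rho/2\le\|x^{(0)}-x^*\|\le\rho$ needs at least $\log_2\gamma-C$ iterations to reach $x^*$.*
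2. *Suppose $p/n\to\alpha\in(0,\alpha_0]$. With probability tending to one, there is a start with $\|x^{(0)}-x^*\|\le1/\log n$ such that $S(x^{(t)})\ne S^*$ for all*
$$t\le\log_{4/3}\log n-C\log\log\log n .$$

Thus (5) is sharp up to an additive constant when $p\le n^{1-c}$. It is sharp up to a factor $1+o(1)$ when $p/n\to\alpha\in(0,\alpha_0]$. In the second regime, the exponent $4/3$ in Theorem 1(2) cannot be increased on any ball of fixed radius.

### 5.2 Discussion

The slow starting point in Theorem 5(2) depends on the data. We do not determine the order from a start chosen independently of the data, and it may be larger. Between the two regimes, we do not prove that the leading constant of (5) is sharp. The global bound is proved for Algorithm 2, and we make no such claim for Newton's method with a line search alone.

## 6 Conclusion

For squared-hinge SVMs on the random data of Section 2.2, Newton and refined sub-sampled Newton methods need no continuity of the Hessian to converge superlinearly on a ball of constant radius. They identify the support vectors in $O(\log\log n)$ iterations. On Gaussian mixtures, the worst-case local order depends on the dimension. It is two when $p$ is polynomially smaller than $n$, and $4/3$ when $p$ is a small constant fraction of $n$.

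## Appendix A. Some Important Lemmas

The Newton map commutes with linear changes of variables, so we may assume $M=\mathrm{Id}$. The ridge term becomes $\frac12x^\top\Lambda x$ with $0\preceq\Lambda\preceq\mathrm{Id}$. The features become $z_i=m_i+Gw_i$, with $\|m_i\|\le K$, $\|G\|\le1$ and $\|G\|_F^2\le d$.

Constants $C,c>0$ depend only on $K,\Gamma,\beta$ and may change from line to line. We take $n$ large. For $1\le k\le n$, put $s_k=5k\,\ell(k/n)$. There are at most $\exp(k\,\ell(k/n))$ index sets of size at most $k$, and
$$\sum_{k=1}^n4\exp\big(2k\,\ell(k/n)-s_k\big)\le 1/n. \tag{7}$$

**Lemma 6.** *Fix $I$ and $s\ge|I|$. Let $0\preceq B\preceq\mathrm{Id}$ be independent of the samples in $I$. With probability at least $1-4\exp(-s)$,*
$$\|A_IBA_I^\top-\operatorname{tr}(G^\top BG)\,\mathrm{Id}\|\le C(\sqrt{ds}+s).$$

*Proof.* The labels conjugate this matrix by a diagonal sign matrix, so they do not affect its norm. Let $X$ have rows $(Gw_i)^\top$ for $i\in I$.

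For a fixed unit vector $u$, the vector $\sum_iu_iw_i$ has independent centered coordinates of unit variance and sub-Gaussian norm at most $CK$. Also $\|G^\top BG\|_F\le\sqrt d$. Apply Hanson–Wright with parameter $4s$ on a $\frac14$-net of the unit sphere of size at most $9^{|I|}$. This proves the bound with $X$ in place of $A_I$, with failure probability at most $2\exp(-s)$.

The same argument with $B=\mathrm{Id}$ gives $\|X\|\le C(\sqrt d+\sqrt s)$. The matrix of shifts has norm at most $K\sqrt s$, so the shifts add at most $2K\sqrt s\,\|X\|+K^2s$. ∎

Take $B=\mathrm{Id}$ and use (7). With probability at least $1-1/n$,
$$\|A_I\|^2/n\le C\big(d/n+\delta\ell(\delta)\big)\quad\text{whenever }|I|\le\delta n,\ 0<\delta\le1. \tag{8}$$
Let $\mathcal E_1$ be the intersection of this event with $\mathcal C$. On $\mathcal E_1$ we have $\|A\|^2\le Cn$, and $F$ is $C$-smooth and $1/K$-strongly convex.

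If $i\in W(x)$, then $r_i(x)r_i^*\le0$, so $|r_i^*|\le|a_i^\top(x-x^*)|$. Hence
$$\omega(W(x))\le\frac{\|A_{W(x)}\|}{\sqrt n}\|x-x^*\|\le C\|x-x^*\|. \tag{9}$$

Let $F^I$ be $F$ with the terms in $I$ deleted, and let $x^I$ be its least-norm minimizer. This point depends only on the samples outside $I$. On $\mathcal E_1$, and for $|I|\le n/K$, the function $F^I$ is $1/K$-strongly convex by (3). Since $\nabla F^I(x^*)=\frac1n\sum_{i\in I}(r_i^*)_+a_i$, we get
$$\|x^I-x^*\|\le K\frac{\|A_I\|}{\sqrt n}\,\omega(I)\le C\omega(I). \tag{10}$$

**Lemma 7.** *There is an event $\mathcal E_2\subseteq\mathcal E_1$ with $\mathbb P(\mathcal E_1\setminus\mathcal E_2)\le\beta/2$ on which, for all $\delta,\omega\in(0,1]$,*
$$\#\{i:|r_i^*|\le\delta\}\le Cn\delta\,\ell(\delta)^2, \tag{11}$$
$$\omega(I)\le\omega\ \Longrightarrow\ |I|\le Cn\,\omega^{2/3}\ell(\omega)^2. \tag{12}$$
*On this event, $\|x-x^*\|\le n^{-3}$ implies $W(x)=\emptyset$.*

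*Proof.* On $\mathcal E_1$, inequality (10) with $I=\{i\}$ gives
$$|r_i(x^{\{i\}})|\le(1+K\|a_i\|^2/n)|r_i^*|\le C|r_i^*|.$$
The point $x^{\{i\}}$ is independent of $a_i$. So (A2) gives $\mathbb P(\mathcal E_1,\ |r_i^*|\le\delta)\le C\delta$.

Apply Markov's inequality at $\delta=2^{-j}$ with threshold $C'n2^{-j}(j+1)^2$, and sum over $j\ge0$. For large $C'$ this proves (11).

If $\omega(I)\le\omega$, at most $n\omega^{2/3}$ indices of $I$ have $|r_i^*|>\omega^{2/3}$. Counting the others by (11) proves (12).

Finally, (11) shows that every $|r_i^*|$ exceeds $n^{-2}$. Every nonempty set therefore has weight at least $n^{-5/2}$, and (9) gives the last claim. ∎

Define the interaction matrix
$$P=\tfrac1nAH_{S^*}^{-1}A^\top .$$
Let $P^\circ$ be $P$ with its diagonal set to zero, and let $P_I$ and $P^\circ_I$ denote principal submatrices. On $\mathcal E_1$ we have $\|P\|\le C$.

The next lemma is the main estimate. Its difficulty is that $S^*$ depends on all the samples.

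**Lemma 8.** *There is an event $\mathcal E\subseteq\mathcal E_2$ with $\mathbb P(\mathcal E_2\setminus\mathcal E)\le1/n$ on which, for all $I$ and $0<\omega\le c$ with $\omega(I)\le\omega$,*
$$\|P^\circ_I\|\le C\omega^{1/3}\ell(\omega)^2 .$$

*Proof.* For deterministic disjoint sets $I\neq\emptyset$ and $J$, put
$$H(I,J)=H_{(S(x^I)\setminus I)\triangle J},\qquad k=\max\{|I|,|J|\}.$$
This matrix depends only on the samples outside $I$. Apply Lemma 6 with $s=s_k$, taking $B=H(I,J)^{-1}/K$ if $H(I,J)\succeq\mathrm{Id}/K$ and $B=0$ otherwise.

By (7), with probability at least $1-1/n$, every pair with $H(I,J)\succeq\mathrm{Id}/K$ satisfies
$$\big\|\tfrac1nA_IH(I,J)^{-1}A_I^\top-\tau\,\mathrm{Id}\big\|\le C\sqrt{s_k/n}\quad\text{for some }\tau\ge0. \tag{13}$$
Here we used $d\le Kn$ and $s_k\le5n$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_2$.

Now let $\omega(I)\le\omega\le c$. By (12), $|I|\le n/K$. Choose $J=W(x^I)\setminus I$. Then
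$$H(I,J)=H_{S^*\setminus I}\succeq\mathrm{Id}/K.$$
By (9) and (10), $\omega(J)\le C\omega$. Applying (12) to $I$ and $J$ gives $s_k/n\le C\omega^{2/3}\ell(\omega)^3$. Hence
$$Q:=\tfrac1nA_IH_{S^*\setminus I}^{-1}A_I^\top=\tau\,\mathrm{Id}+E,\qquad\|E\|\le C\omega^{1/3}\ell(\omega)^2.$$

Let $D$ be the diagonal indicator matrix of $S^*\cap I$. From $H_{S^*}=H_{S^*\setminus I}+\frac1nA_I^\top DA_I$ we obtain $P_I=Q-QDP_I$. Therefore
$$P_I=\tau(\mathrm{Id}+\tau D)^{-1}+(\mathrm{Id}+\tau D)^{-1}E\,(\mathrm{Id}-DP_I).$$
The first term is diagonal, and the second has norm at most $C\|E\|$. Removing the diagonal of a matrix at most doubles its norm. ∎

**Lemma 9.** *Work on $\mathcal E_1$. For any $x$, put $W=W(x)$, $y=N(x)$, $\chi=\mathbf 1_{S(x)}-\mathbf 1_{S^*}$ and $q_i=\chi_ir_i(y)$. Then*
$$H_{S(x)}(y-x^*)=-\frac1n\sum_{i\in W}|r_i^*|a_i,\qquad\|y-x^*\|\le K\frac{\|A_W\|}{\sqrt n}\,\omega(W). \tag{14}$$
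*The vector $q$ is supported on $W$ and satisfies $\|q\|_n\le C\omega(W)$. For every $j$,*
$$(1+\chi_jP_{jj})\,r_j(y)=r_j^*-(P^\circ q)_j,\qquad c\le1+\chi_jP_{jj}\le C. \tag{15}$$

*Proof.* The points $y$ and $x^*$ satisfy
$$\Lambda y=\frac1n\sum_{i\in S(x)}r_i(y)a_i,\qquad\Lambda x^*=\frac1n\sum_{i\in S^*}r_i^*a_i.$$
Subtract, and use $r(y)=r^*-A(y-x^*)$. This gives (14), and then $\|q\|_n\le\omega(W)+C\|y-x^*\|\le C\omega(W)$.

The same difference can be written as $H_{S^*}(y-x^*)=\frac1nA^\top q$. So $r(y)=r^*-Pq$, and moving the diagonal term to the left gives the identity in (15).

We have $0\le P_{jj}\le C$. If $\chi_j=-1$, then $j\in S^*$. In that case the Sherman–Morrison formula gives $1-P_{jj}=(1+\frac1na_j^\top H_{S^*\setminus\{j\}}^{-1}a_j)^{-1}\ge c$. ∎

**Lemma 10.** *Fix $\sigma>1$, $C\ge1$ and $b\ge0$, and let $\Omega_{t+1}=C\Omega_t^\sigma\ell(\Omega_t)^b$. If $\Omega_0>0$ is small enough, the sequence decreases and $\Omega_t\le\Omega_0^{\sigma^t/2}$.*

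*Proof.* For small $\Omega_0$ the sequence clearly decreases. Put $u_t=\log(1/\Omega_t)$. Then $u_t\le\sigma^tu_0$, so
$$\sigma^{-t}u_t\ge u_0-\sum_{j\ge0}\sigma^{-j-1}\big(\log C+b\log(1+\sigma^ju_0)\big).$$
The right side is $u_0-O(\log u_0)$, which is at least $u_0/2$ for large $u_0$. ∎

## Appendix B. Proof of Theorem 1

Work on $\mathcal E$, which has the required probability. Let $x^+=N(x)+\zeta$ be an admissible step from $x$, and put $W=W(x)$.

**Part 1.** Let $e$ be any number with $\max\{\|x-x^*\|,d/n\}\le e\le\rho$, and put $\delta=\max\{|W|/n,e\}$. By (8) and (9),
$$\|A_W\|^2/n\le C\delta\ell(e),\qquad\omega(W)^2\le C\delta\ell(e)e^2 .$$
The last upper bound lies between $e^3$ and $1$. So (12) gives $|W|/n\le C\delta^{1/3}e^{2/3}\ell(e)^{7/3}$, and hence $\delta\le Ce\,\ell(e)^{7/2}$. It follows that
$$\|A_W\|^2/n\le Ce\,\ell(e)^5. \tag{16}$$
By (14), (9) and (4),
$$\|x^+-x^*\|\le K\frac{\|A_W\|^2}{n}e+\Gamma e^2\le Ce^2\ell(e)^5. \tag{17}$$

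**Part 2.** Say that $x$ has *level* $\Omega$ if $\omega(W(x))\le\Omega$ and $\|x-x^*\|\le\Omega^{2/3}$. Suppose $x$ has a small level $\Omega$. Then $\|\zeta\|\le\Gamma\Omega^{4/3}$, and (14) gives $\|x^+-x^*\|\le C\Omega$. By (9), the set $I=W\cup W(x^+)$ has weight at most $C\Omega$.

Let $j\in W(x^+)$, so that $r_j(x^+)r_j^*\le0$. Since $r_j(x^+)=r_j(N(x))-a_j^\top\zeta$, identity (15) implies
$$|r_j^*|\le|(P^\circ q)_j|+C|a_j^\top\zeta|.$$
The vector $q$ is supported in $I$, so Lemma 8 yields
$$\omega(W(x^+))\le\|P_I^\circ\|\,\|q\|_n+C\|\zeta\|\le C\Omega^{4/3}\ell(\Omega)^2. \tag{18}$$
Together with $\|x^+-x^*\|\le C\Omega$, this shows that $x^+$ has level $C\Omega^{4/3}\ell(\Omega)^2$.

The case $e_0=0$ is trivial. Otherwise, by (9), $x^{(0)}$ has level $\Omega_0=e_0^{3/4}$ when $\rho$ is small. Lemma 10 gives $e_t\le\Omega_t^{2/3}\le e_0^{(4/3)^t/4}$.

**Part 3.** Iterate (17) from the upper bound $\rho$ until the bound is below $d/n$. By Lemma 10, this happens at some $t_1\le\log_2\gamma+1$. At that time
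$$e_{t_1}\le\min\{\rho,d/n\}\le\exp(-\gamma/2).$$
Part 2, applied from time $t_1$, gives $e_{t_1+s}\le\exp(-\gamma(4/3)^s/8)$. This is at most $n^{-3}$ once $(4/3)^s\ge24\log n/\gamma$. Lemma 7 then shows that the wrong set is empty. ∎

## Appendix C. Proofs of the Results of Section 4

**Proof of Corollary 2.** Each refinement replaces $b$ by $(\mathrm{Id}-H_{S(x)}\hat H^{-1})b$. This at least halves $\|b\|_{\hat H^{-1}}$, which bounds the length of the inner loop.

On $\mathcal E_1$, both $H_{S(x)}$ and $\hat H$ lie between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$, with constants depending only on $K$. At the end of the loop,
$$\|x-v-N(x)\|=\|H_{S(x)}^{-1}b\|\le Cg^2\le C\|x-x^*\|^2.$$
So the iterates are admissible, with $\Gamma$ depending only on $K$. ∎

**Proof of Corollary 3.** Work on $\mathcal E$. The function $F$ is smooth and strongly convex, and $c\,\mathrm{Id}\preceq H_{S(x)}\preceq C\,\mathrm{Id}$. A small constant step toward $N(x)$ therefore reduces $F(x)-F(x^*)$ by a constant factor, and so does every iteration of Algorithm 2. Since $F(0)=\frac12$, the iterates lie in any fixed small ball around $x^*$ after $C$ iterations.

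If $\|x-x^*\|\le e$ with $e$ small, then $x$ has level $Ce$. By (18) and (14),
$$\|N(N(x))-x^*\|\le Ce^{4/3}\ell(e)^2.$$
The chosen point has no larger objective value, so it satisfies the same bound with another constant. Lemmas 10 and 7 finish the proof. ∎

**Proof of Proposition 4.** The first claim follows from $H_S\succeq\lambda\,\mathrm{Id}$.

For the second, the VC inequality shows that, with the stated probability, every set in (6) contains at least $\theta n/2$ samples. These samples belong to $S(x)$. If $|S\triangle S(x)|\le n/K\le\theta n/4$, at least $\theta n/4$ of them belong to $S$. Hence
$$v^\top H_Sv\ge\lambda\|v\|^2+\tfrac14\theta^3\|v\|_\Sigma^2\ge\|v\|_M^2/K.\qquad∎$$

## Appendix D. Proof of Theorem 5

The model satisfies (A1)–(A3), and $\mathcal C$ always holds. Since $M=(1+\lambda)\mathrm{Id}$, the results above apply in the original coordinates. Constants may now depend on $\lambda$ and, in Section D.2, on $\alpha$.

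For every $I$, the inequality $F^I(x^I)\le\frac12$ gives $\|x^I\|\le\lambda^{-1/2}$. With probability tending to one, $\|\nabla F(0)\|\ge\frac1n\sum_i\mu^\top a_i\ge\frac12$ and $F$ is $C$-smooth. Thus, for $p\le n$,
$$c\le\|x^*\|\le C, \tag{19}$$
with constants depending only on $\lambda$.

### D.1 The quadratic phase

Let $e=\|x-x^*\|\le\rho$, and write $x-x^*=bx^*+w$ with $w\perp x^*$. By (19), $|b|+\|w\|\ge c_1e$. Let $\sigma\in\{-1,1\}$ satisfy $\sigma b=|b|$. Consider the set of vectors $a$ with
$$c_1e/8\le\sigma(1-a^\top x^*)\le c_1e/4,\qquad\sigma a^\top w\ge\|w\|.$$
On this set, $\sigma a^\top(x-x^*)\ge|b|/2+\|w\|\ge c_1e/2$. So every sample in it belongs to $W(x)$ and has $|r_i^*|\ge c_1e/8$.

Under $\mathcal N(\mu,\mathrm{Id})$ the two conditions are independent, and by (19) the set has measure at least $ce$. It is an intersection of three halfspaces. By the VC inequality, with probability at least $1-\beta/2$, all $x$ with $C\sqrt{p/n}\le e\le\rho$ satisfy
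$$\frac1n\sum_{i\in W(x)}|r_i^*|\ge ce^2.$$

Take the inner product of (14) with $x^*$, and use $a_i^\top x^*=1-r_i^*$. On $\mathcal E$, taken with $\beta/4$ in place of $\beta$, inequalities (9) and (16) give
$$C\|N(x)-x^*\|\ge\frac1n\sum_{i\in W(x)}|r_i^*|-\omega(W(x))^2\ge ce^2-Ce^3\ell(e)^5 .$$
For small $\rho$, this and (17) give $ce^2\le\|N(x)-x^*\|\le e$. Hence the error after $t$ steps is at least $(c\rho/2)^{2^t}$, as long as this quantity exceeds $C\sqrt{p/n}$. That lasts for at least $\log_2\gamma-C$ steps. ∎

### D.2 The order 4/3

We construct sets $U_0,\dots,U_T$ of samples near the margin. They are chosen so that wrongly activating $U_t$ causes the next Newton step to wrongly activate $U_{t+1}$.

**Step 1: one more uniform estimate.** Take a pair $(I,J)$ as in Lemma 8, and let $v\in\{\mu,x^I\}$. Given the samples outside $I$, the vector $A_IH(I,J)^{-1}v$ has independent Gaussian entries of bounded mean and variance. Its norm is at most $C\sqrt{s_k}$ with probability at least $1-\exp(-s_k)$. By (7), this holds for all pairs with probability at least $1-1/n$.

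Put $B=H_{S^*}^{-1}$. With $D$ as in Lemma 8, we have $A_IB=(\mathrm{Id}-P_ID)A_IH_{S^*\setminus I}^{-1}$. Choose $J$ as in that lemma, and use (10) to pass from $x^I$ to $x^*$. Whenever $\omega(I)\le\omega\le c$, this gives
$$\|A_IB\mu\|_n+\|A_IBx^*\|_n\le C\omega^{1/3}\ell(\omega)^2. \tag{20}$$

**Step 2: conditioning.** By (19), the halfspace $\{a:a^\top x^*\ge1\}$ has measure at least $c(\lambda)$. For small $\alpha_0$, the VC inequality gives $n-|S^*|\ge cn$ with probability tending to one.

For a fixed set $S$, let $x_S=H_S^{-1}\frac1n\sum_{i\in S}a_i$. Then $S^*=S$ exactly when $S(x_S)=S$. So, given $S^*$ and the samples in it, the remaining samples are independent draws from $\mathcal N(\mu,\mathrm{Id})$ conditioned on $a^\top x^*\ge1$.

Let $\mathcal G$ be generated by $S^*$, the samples in $S^*$, and $r^*$. Let $\Pi$ be the projection onto $(x^*)^\perp$. Given $\mathcal G$, the vectors
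$$g_i=\Pi(a_i-\mu),\qquad i\notin S^*,$$
are independent $\mathcal N(0,\Pi)$. If $|r_i^*|\le1$, then $\bar a_i:=a_i-g_i$ is a combination of $\mu$ and $x^*$ with bounded coefficients.

**Step 3: the sets.** Put
$$L=\log n,\qquad\delta_0=\exp(-(\log L)^3),\qquad\delta_{t+1}=\delta_t^{4/3}/L.$$
Let $T$ be the last index with $\delta_T\ge n^{-1/2}$. Solving the recursion gives $T=\log_{4/3}L-O(\log\log L)$.

By Step 2 and Chernoff's bound, with probability tending to one we can choose disjoint $\mathcal G$-measurable sets $R_0,\dots,R_T$ outside $S^*$ such that
$$|R_t|\asymp n\delta_t,\qquad\delta_t\le|r_i^*|\le2\delta_t\quad(i\in R_t).$$
Set $U_T=R_T$. For $t=T-1,\dots,0$, define
$$b_t=\sum_{j\in U_{t+1}}g_j,\qquad\nu_t=\frac{b_t}{\|b_t\|},\qquad U_t=\{i\in R_t:g_i^\top\nu_t>0\}.$$

For $t<T$ and $i\in R_t$, write $g_i=\theta_i\nu_t+g_i^\perp$ with $g_i^\perp\perp\nu_t$. The direction $\nu_t$ depends only on the later sets. Given $\mathcal G$ and the samples outside $R_t$, the $\theta_i$ are therefore independent standard normals, independent of the $g_i^\perp$.

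Put $\tau=\frac1n\operatorname{tr}(\Pi B\Pi)\asymp1$. For each $t<T$, suppressing $t$ from the notation, define
$$u_i=\frac{|r_i^*|}{1+\tau}\mathbf 1_{i\in U_t},\qquad Z=\sum_{i\in U_t}u_i\theta_i,\qquad\xi_j=\frac1na_j^\top B\sum_{i\in U_t\setminus\{j\}}u_ig_i^\perp .$$
Then $\|u\|_n\le C\delta_t^{3/2}$. With probability tending to one, the following bounds hold for all $t$ for which they are defined.

- $|U_t|\asymp n\delta_t$, $Z\asymp n\delta_t^2$ and $|\theta_i|\le L$, by scalar concentration.
- $\|b_t\|\asymp n\sqrt{\delta_{t+1}}$, by the singular value bound for the vectors $g_j$, $j\in R_{t+1}$.
- $|P_{ii}-\tau|\le CL/\sqrt n$ for $i\in R_t$, by Hanson–Wright.
- $\max_j|\xi_j|\le\frac12L\delta_t^{3/2}$.

For the last bound, condition also on the $\theta_i$ and on $a_j$. Then $\xi_j$ is a centered Gaussian with standard deviation at most $\|u\|\,\|Ba_j\|/n$. On $\mathcal E_1$ this is at most $C\delta_t^{3/2}$.

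We now work on these events and on $\mathcal E$. The rest of the proof is deterministic. Write $W_t=W(x^{(t)})$ and
$$\eta_t=\omega(W_t\triangle U_t)/\delta_t^{3/2}.$$

**Step 4: the starting point.** Let $h_0=8\delta_0/\tau$ and
$$x^{(0)}=x^*-\frac{h_0}nBA^\top\mathbf 1_{U_0}.$$
Then $\|x^{(0)}-x^*\|\le C\delta_0^{3/2}\le1/\log n$, and $r(x^{(0)})=r^*+h_0P\mathbf 1_{U_0}$.

For $j\in U_0$ we have $h_0P_{jj}\ge2|r_j^*|$. So every $j\in W_0\triangle U_0$ satisfies $|r_j^*|\le h_0|(P^\circ\mathbf 1_{U_0})_j|$. By (9), the set $W_0\cup U_0$ has weight at most $C\delta_0^{3/2}$. Lemma 8 therefore gives
$$\eta_0\le CL^2\delta_0^{1/2}\le\delta_0^{1/4}.$$

**Step 5: one Newton step.** Suppose $t<T$ and $\eta_t\le1$. Write $\delta=\delta_t$, and put
$$I=W_t\cup U_t\cup W_{t+1}\cup U_{t+1}.$$
By (14) and (9), $\omega(I)\le C\delta^{3/2}$. So the bounds of Lemma 8 and (20) for $I$ are at most $\varepsilon:=CL^2\delta^{1/2}$.

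Let $q$ be the vector of Lemma 9 at $x^{(t)}$, and write $q=-u+q'$. On $W_t\cap U_t$, identity (15) reads
$$q_i=\frac{-|r_i^*|-(P^\circ q)_i}{1+P_{ii}}.$$
On $W_t\triangle U_t$ we have $|q_i'|\le C(|r_i^*|+|(P^\circ q)_i|)$. Outside $W_t\cup U_t$, $q'$ vanishes. Hence
$$\|q'\|_n\le C\delta^{3/2}(\eta_t+\varepsilon). \tag{21}$$

To compute $P^\circ u$, substitute $a_i=\bar a_i+\theta_i\nu_t+g_i^\perp$ and $b_t=A^\top\mathbf 1_{U_{t+1}}-\sum_{i\in U_{t+1}}\bar a_i$. Put
$$h=Z/\|b_t\|\asymp\delta^2/\sqrt{\delta_{t+1}}=L^{3/2}\delta_{t+1}.$$
We obtain the exact decomposition
$$\begin{aligned}
(P^\circ u)_j={}&hP_{jj}\mathbf 1_{j\in U_{t+1}}+\xi_j\\
&+h(P^\circ\mathbf 1_{U_{t+1}})_j+\frac1na_j^\top B\sum_{i\in U_t}u_i\bar a_i-\frac hna_j^\top B\sum_{i\in U_{t+1}}\bar a_i-\frac{u_j}na_j^\top B(\bar a_j+\theta_j\nu_t),
\end{aligned}$$
where the last term is zero for $j\notin U_t$. Restricted to $I$, the four terms on the second line satisfy these bounds in $\|\cdot\|_n$.

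- The first is at most $Ch\varepsilon\sqrt{\delta_{t+1}}\le C\delta^2\varepsilon$, by Lemma 8.
- The second is at most $C\delta^2\varepsilon$, by (20) and $\sum_iu_i\le Cn\delta^2$.
- The third is at most $Ch\delta_{t+1}\le C\delta^{5/2}$, because $\|A\|\le C\sqrt n$.
- The fourth is at most $CL\delta^{3/2}/\sqrt n\le CL\delta^{5/2}$, because $\delta\ge n^{-1/2}$.

Combine these bounds with (15) and (21). For $j\in I$, the residual $r_j(x^{(t+1)})$ has the sign of
$$r_j^*+hP_{jj}\mathbf 1_{j\in U_{t+1}}+\xi_j+f_j,\qquad\text{where }\ \|f_I\|_n\le CL^2\delta^2\eta_t+CL^4\delta^{5/2}.$$

For $j\in U_{t+1}$ and large $n$, we have $hP_{jj}\ge2|r_j^*|$. So every $j\in W_{t+1}\triangle U_{t+1}$ satisfies $|r_j^*|\le|\xi_j|+|f_j|$. Such an index has either $|r_j^*|\le2|f_j|$ or $|r_j^*|\le L\delta^{3/2}$. By (11), the indices of the second kind have weight at most $CL^{5/2}\delta^{9/4}$.

Dividing by $\delta_{t+1}^{3/2}=\delta^2L^{-3/2}$, we find for large $n$ that
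$$\eta_{t+1}\le L^6\big(\eta_t+\delta_t^{1/4}\big).$$

**Step 6: conclusion.** Since $T\le4\log L$, induction gives, for all $t\le T$,
$$\eta_t\le(2L^6)^t\delta_0^{1/4}\le\exp\big(C(\log L)^2-\tfrac14(\log L)^3\big)=o(1).$$
On the other hand, $\omega(U_t)\ge c\delta_t^{3/2}$. Hence $W_t\ne\emptyset$ for every $t\le T$.

The total failure probability is at most $\beta+o(1)$. Since $\beta$ is arbitrary and $T$ does not depend on it, the conclusion holds with probability tending to one. ∎
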